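\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathcal L}
\newcommand{\ii}{\mathrm i}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A graph-based max-min problem for the limiting distribution of non-intersecting Brownian motions at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ non-intersecting Brownian bridges of variance $T/n$ that leave from $p$ points and arrive at $q$ points, each point being used by a positive limiting fraction of the paths. For a connected transition graph and small temperature $T$, Delvaux and Kuijlaars described the large $n$ distribution at a fixed time by a vector equilibrium problem on the edges of that graph. We remove both restrictions by passing to the complete graph on $p+q$ vertices. The additional measures live on sets in the complex plane that are determined by a system of global lenses. We prove that the minimal energy attains a maximum over all lens systems, that every maximizer gives the weak limit of the empirical distribution, and that for any other system the energy deficit bounds the error. For a connected graph we also show that the original problem is valid below an explicit temperature. Contrary to what was expected, it can fail at times when the paths form the maximal number $p+q-1$ of groups. It is valid at all such times once the supports are required to be ordered.
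\end{abstract}

\section{Introduction}

The subject of this paper is the large $n$ distribution of $n$ Brownian bridges on the line that are conditioned not to meet. If all paths share one starting point and one ending point, their positions at a fixed time are rescaled GUE eigenvalues. The limit is then a semicircle law, which minimizes the logarithmic energy in a quadratic external field.

With one starting point and several ending points one obtains the Gaussian ensemble with external source, and the limit is governed by Pastur's equation \cite{ABK,BK}. Descriptions by logarithmic energy are known for a source with two eigenvalues, also for non-Gaussian potentials. In the symmetric case there is a constrained equilibrium problem \cite{BDK}, and a problem for three measures of which one lies on a complex contour \cite{ALT}. Without symmetry, Mart\'{\i}nez-Finkelshtein and Silva \cite{MFS} associate with the spectral curve a critical point of this three-measure energy.

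For $p$ starting points and $q$ ending points, the existence of a limit follows from work of Guionnet and Zeitouni \cite{Gui,GZ} on Matytsin's space-time variational problem. Special cases with $p=q=2$ were solved in \cite{DKV,DKPII}. Delvaux and Kuijlaars \cite{DK} found an electrostatic description at a single time $t$. It has one measure on the real line for each pair of endpoints that is joined by a positive fraction of the paths. Their theorem requires that these pairs form a connected graph, and that the temperature $T$ is below an unspecified threshold. The paths then form $p+q-1$ separate groups at time $t$.

Our goal is a description of this kind that holds for every temperature and every graph. At high temperature the groups merge, and minimization on the real line gives a wrong answer, see Section \ref{sec:high}. The situation resembles that of non-Hermitian orthogonal polynomials. There one first minimizes the energy on a contour and then maximizes over contours \cite{GR,KS,Rak1,Sta}. For vector problems the existence of a maximizer is a recognized difficulty \cite{KS,Rak1}; see \cite{Rak2} for the Angelesco case.

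We formulate and solve a max-min problem for the Brownian model with arbitrary $p$ and $q$. The contours come from global lenses, which appear in \cite{ABK,DK} as a device in the steepest descent analysis. Here the lenses are the variable over which one maximizes. At low temperature it is optimal to open no lens at all, and we recover the theorem of \cite{DK} with an explicit threshold.

It was expected in \cite[Section 2.2]{DK} that the original problem stays valid as long as there are $p+q-1$ groups. We show that this fails already for $p=q=2$, and we prove a corrected statement.

\section{Statement of results}

\subsection{Assumptions}

Let $p,q\ge1$, $a_1>\dots>a_p$, $b_1>\dots>b_q$, $T>0$ and $t\in(0,1)$. We take $n$ Brownian bridges on $[0,1]$ with variance $T/n$ per unit time, conditioned not to meet in $(0,1)$. Of these, $n_k$ start at $a_k$ and $m_l$ end at $b_l$. Our only standing assumption is that the limits
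\begin{equation}\label{theta}
\theta_k=\lim_{n\to\infty}\frac{n_k}{n},\qquad \theta_{p+l}=\lim_{n\to\infty}\frac{m_l}{n}
\end{equation}
exist and are positive. We use the vertex $k$ for $a_k$ and the vertex $p+l$ for $b_l$.

The paths keep their order. So the fraction going from $a_k$ to $b_l$ has a limit $t_{k,l}$, and $(t_{k,l})$ is the monotone coupling of the two probability vectors in \eqref{theta}. The \emph{transition graph} $G$ joins $k$ to $p+l$ when $t_{k,l}>0$. It is disconnected exactly when $\theta_1+\dots+\theta_k=\theta_{p+1}+\dots+\theta_{p+l}$ for some $1\le k<p$ and $1\le l<q$. If it is connected, it has $p+q-1$ edges. They correspond to pairs $(k(i),l(i))$ with $k(i)+l(i)-1=i$.

\subsection{Equilibrium problem}

We write $U^\nu(z)=-\int\log|z-w|\,d\nu(w)$, $I(\nu,\nu')=\int U^\nu d\nu'$ and $I(\nu)=I(\nu,\nu)$. The column vector of ones is $\mathbf 1$.

\begin{definition}
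A \emph{lens family of size $p$} is a finite cover of $\C$ by closed sets $\Omega_M$, indexed by real lower triangular $p\times p$ matrices $M$ with unit diagonal, such that $\Omega_M$ is bounded unless $M$ is the identity. A \emph{lens system} $\LL$ consists of a lens family of size $p$ and one of size $q$.
\end{definition}

The first family defines, for $1\le m<k\le p$ and for $1\le k\le p$ respectively,
\begin{equation}\label{contours}
\Gamma_{k,m}=\bigcup_{(M'M^{-1})_{k,m}\ne0}\Omega_M\cap\Omega_{M'},\qquad
\Sigma_k=\R\cap\bigcup_{(M\mathbf 1)_k\ne0}\Omega_M .
\end{equation}
The second family defines $\Gamma_{p+l,p+m}$ and $\Sigma_{p+l}$ in the same way. Finally we put
\[
\Gamma_{k,p+l}=\Sigma_k\cap\Sigma_{p+l}.
\]
This assigns a closed set $\Gamma_e$ to every edge $e$ of the complete graph on $p+q$ vertices. We call $(k,p+l)$ a \emph{real edge}; its set contains all real $x$ with $|x|$ large. The other edges are \emph{lens edges}; their sets are compact.

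The definition has a simple origin. After the Gaussian weights are absorbed, the Riemann-Hilbert problem of \cite{DK} has a constant jump on $\R$ with upper right block $\mathbf 1\mathbf 1^T$. Multiply its solution on the right by the piecewise constant matrix $\mathrm{diag}(M^{-1},\hat M^T)$, with $M$ from the first family and $\hat M$ from the second. The sets $\Gamma_e$ record where the new jumps have non-zero off-diagonal entries.

For a real edge $e=(k,p+l)$ put $\iota_{k,e}=\iota_{p+l,e}=1$. For a lens edge $e=(j,j')$ with $j>j'$ put $\iota_{j,e}=1$ and $\iota_{j',e}=-1$. All other incidence numbers $\iota_{j,e}$ are zero. The external fields are
\[
Q_k(z)=\Re\frac{(z-a_k)^2}{2Tt},\qquad Q_{p+l}(z)=\Re\frac{(z-b_l)^2}{2T(1-t)}.
\]

\begin{definition}
A vector $\vec\nu=(\nu_e)$ is \emph{admissible} for $\LL$ if each $\nu_e$ is a positive measure on $\Gamma_e$ with finite energy and finite second moment, and if
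\[
\sigma_j:=\sum_e\iota_{j,e}\,\nu_e\quad\text{has total mass }\theta_j,\qquad j=1,\dots,p+q .
\]
We let $E(\LL)$ be the infimum, over admissible vectors, of
\begin{equation}\label{energy}
E(\vec\nu)=\sum_{j=1}^{p+q}\left(\frac12I(\sigma_j)+\int Q_j\,d\sigma_j\right).
\end{equation}
\end{definition}

Energies on graphs with cycles, with masses constrained only at the vertices, are studied in \cite{BKMW}.

\begin{proposition}\label{prop:exist}
For every lens system the infimum $E(\LL)$ is attained. The signed measures $\sigma_j$ are the same for all minimizers.
\end{proposition}

Hence each lens system determines a probability measure on $\R$, namely
\[
\mu^{\LL}=\sum_{k,l}\nu_{k,p+l}=\sum_{k=1}^p\sigma_k=\sum_{l=1}^q\sigma_{p+l}.
\]

\subsection{Non-intersecting Brownian motions}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $p,q\ge1$, $T>0$ and $t\in(0,1)$, and assume that the limits \eqref{theta} exist and are positive.
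\begin{enumerate}
\item[\rm(a)] The empirical distribution of the paths at time $t$ converges weakly, in probability, to a measure $\mu^*$. It has a continuous density and is supported on at most $p+q-1$ intervals.
\item[\rm(b)] The supremum $E^*=\sup_{\LL}E(\LL)$ over all lens systems is finite and is attained.
\item[\rm(c)] For every lens system $\LL$,
\begin{equation}\label{stability}
\frac12\left(\frac1p+\frac1q\right)I(\mu^{\LL}-\mu^*)\le E^*-E(\LL).
\end{equation}
In particular $\mu^{\LL}=\mu^*$ for every maximizer, and $\mu^{\LL}\to\mu^*$ in energy along every maximizing sequence.
\end{enumerate}
\end{theorem}

\begin{remark}
The convergence in (a) is derived from \cite{Gui,GZ}, and it implies convergence of the mean distribution. The new content is in (b) and (c). The maximizing lens system is not unique, and we make no statement on local correlations.
\end{remark}

\subsection{The problem on the transition graph}

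For connected $G$, the problem of \cite{DK} is to minimize
\begin{equation}\label{EG}
E_G(\vec\mu)=\sum_{i,j=1}^{p+q-1}a_{i,j}I(\mu_i,\mu_j)+\frac1T\sum_{i=1}^{p+q-1}\int V_i\,d\mu_i,\qquad
V_i(x)=\frac{(x-(1-t)a_{k(i)}-tb_{l(i)})^2}{2t(1-t)},
\end{equation}
over measures $\mu_i$ on $\R$ of mass $t_{k(i),l(i)}$. Here $a_{i,i}=1$, $a_{i,j}=1/2$ for adjacent edges, and $a_{i,j}=0$ otherwise. The minimizer is unique \cite{DK}.

The \emph{trivial} lens system uses only the identity matrix. For it, $\Gamma_e=\R$ on real edges and $\Gamma_e=\emptyset$ on lens edges. On vectors that charge only the edges of $G$, the energy \eqref{energy} equals $E_G$ plus a constant.

When $\supp(\mu^*)$ has $p+q-1$ components, we number them $\Delta_1,\dots,\Delta_{p+q-1}$ from right to left. We then write $\mu_i^*$ for the restriction of $\mu^*$ to $\Delta_i$.

\begin{theorem}\label{thm:low}
Let $\delta_a=\min_k(a_k-a_{k+1})$ and $\delta_b=\min_l(b_l-b_{l+1})$, an empty minimum being $+\infty$. Suppose that
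\begin{equation}\label{T0}
T<\frac14\min\left\{\frac{1-t}{t}\,\delta_a^2,\ \frac{t}{1-t}\,\delta_b^2\right\}.
\end{equation}
Then the trivial lens system is a maximizer. If $G$ is also connected, then $\supp(\mu^*)$ has $p+q-1$ components and $(\mu_i^*)$ is the minimizer of $E_G$.
\end{theorem}

Thus \cite[Theorem 2.4]{DK} holds with a threshold that does not depend on the transition numbers. It does not extend to the whole regime of $p+q-1$ groups.

\begin{theorem}\label{thm:counter}
There are data with $p=q=2$, $t=1/2$ and connected $G$ for which $\supp(\mu^*)$ has three components, but $(\mu_1^*,\mu_2^*,\mu_3^*)$ does not minimize $E_G$.
\end{theorem}

In the example, moving part of the first group past the second one lowers the energy. The paths cannot make this move. Accordingly, we call $\vec\mu$ \emph{ordered} if $x\ge y$ whenever $x\in\supp(\mu_i)$ and $y\in\supp(\mu_{i+1})$.

\begin{theorem}\label{thm:ordered}
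Let $G$ be connected. For any $T>0$ and $t\in(0,1)$ the following are equivalent.
\begin{enumerate}
\item[\rm(i)] The support of $\mu^*$ has $p+q-1$ components.
\item[\rm(ii)] Among ordered vectors, $E_G$ has a minimizer with pairwise disjoint supports.
\end{enumerate}
In that case $(\mu_i^*)$ is the only minimizer among ordered vectors. The density of $\mu_i^*$ is positive and analytic inside $\Delta_i$, with square root zeros at the endpoints.
\end{theorem}

\subsection{Special cases}

\subsubsection{The case $p=2$, $q=1$: comparison with \cite{ALT,MFS}}

There are three measures $\nu_{1,3},\nu_{2,3},\nu_{2,1}$, and the interaction matrix is
\[
\begin{pmatrix}1&1/2&-1/2\\1/2&1&1/2\\-1/2&1/2&1\end{pmatrix}.
\]
This is the energy of \cite{ALT,MFS}. The paper \cite{MFS} allows general polynomial potentials and constructs a critical point. Theorem \ref{thm:main} is limited to Gaussian weights, but it gives a global extremal property and allows any $p$ and $q$.

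\subsubsection{High temperature: lenses are needed}\label{sec:high}

Let $\LL$ be trivial. The energy of a minimizer is stationary under dilations, so
\[
\sum_{k,l}\int x\,\big(x-(1-t)a_k-tb_l\big)\,d\nu_{k,p+l}(x)=\frac{Tt(1-t)}{2}\sum_j\theta_j^2 .
\]
As $T\to\infty$, the second moment of $\mu^{\LL}$ is therefore asymptotic to the right-hand side. The same holds for $E_G$. By the monotonicity recalled in Section \ref{sec:limit}, the quantiles of $\mu^*$ stay within a bounded distance of those of the semicircle law of variance $Tt(1-t)$. If $p+q\ge3$ then $\sum_j\theta_j^2<2$. So for large $T$ neither the trivial system nor $E_G$ produces $\mu^*$.

\subsection{About the proof of Theorem \ref{thm:main}}

We first describe the limit by rational curves. This step is preparatory. It uses the complex characteristics of Kenyon and Okounkov \cite{KO}; for curves of genus zero in the Brownian model see also \cite{DK,Hua}.

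For each non-real $z$ we then consider a real function of time and space with $p+1$ wells and $p$ saddle points. The order in which the wells merge defines the optimal lenses. Selecting branches by minimax values is a standard use of generating functions \cite{Vit}, and our labelling is the elder rule of persistent homology \cite{EH}.

Finally, the potentials of any lens system define a filtration of $\R^p$ at each point of the plane, and we compare two such fields of filtrations by a divergence inequality. The idea comes from the convexity of the energy of maps to Euclidean buildings \cite{GS}, and from the link between such maps and spectral curves \cite{KNPS}. No result on buildings is used.

\subsection{Outline of the rest of the paper}

Section \ref{sec:eq} proves Proposition \ref{prop:exist} and the variational conditions. Section \ref{sec:curve} constructs the curves and proves Theorem \ref{thm:main}(a). The optimal lenses are built in Section \ref{sec:lens}, and Theorem \ref{thm:main} is completed in Section \ref{sec:main}. Section \ref{sec:graph} contains the proofs of Theorems \ref{thm:low}--\ref{thm:ordered}.

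\section{Properties of the equilibrium measures}\label{sec:eq}

We fix a lens system and discard the edges for which $\Gamma_e$ is polar, since they carry no mass. We use standard facts on measures of finite energy \cite{Lan}, and write q.e.\ for ``outside a polar set''.

\subsection{Proof of Proposition \ref{prop:exist}}

There is an admissible vector in which every edge has positive mass. Indeed, give the lens edges a small mass. The real edges must then form a coupling of two positive probability vectors, and we take the product coupling.

For $m\le p$ we have
\begin{equation}\label{domin}
\sum_{k=m}^p\sigma_k=\sum_{k=m}^p\left(\sum_{l=1}^q\nu_{k,p+l}+\sum_{k'<m}\nu_{k,k'}\right),
\end{equation}
and similarly for the ending vertices. Each $\nu_e$ occurs in one of these sums, so its mass is at most $1$.

As in \cite{HK}, let $\|\cdot\|$ be the energy norm of the non-negative, positive definite kernel $\log\big(\sqrt{1+|z|^2}\sqrt{1+|w|^2}/|z-w|\big)$. Then
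\[
E(\vec\nu)=\frac12\sum_j\|\sigma_j\|^2+\sum_e\int\sum_j\iota_{j,e}\Big(Q_j-\frac{\theta_j}{2}\log(1+|z|^2)\Big)d\nu_e .
\]
The integrands are bounded on lens edges and grow quadratically on real edges. So a minimizing sequence is tight and has bounded $\|\sigma_j\|$. By \eqref{domin} the $\|\nu_e\|$ are bounded too. A subsequence converges weakly as measures, and hence weakly in the energy space. Both parts of $E$ are lower semicontinuous along it, so the limit is a minimizer. Uniqueness of the $\sigma_j$ follows because $E$ is strictly convex in $(\sigma_j)$. \qed

\subsection{Variational conditions}

\begin{lemma}\label{lem:EL}
A minimizer has compact support. There are constants $c_j$ such that the functions $u_j=U^{\sigma_j}+Q_j-c_j$ satisfy
\begin{gather}
\sum_j\iota_{j,e}\,u_j\ge0\quad\text{q.e. on }\Gamma_e,\ \text{for every edge }e,\label{feas}\\
\sum_j\int u_j\,d\sigma_j=0.\label{slack}
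\end{gather}
\end{lemma}

\begin{proof}
Put $\psi_e=\sum_j\iota_{j,e}(U^{\sigma_j}+Q_j)$. The first variation gives $\sum_e\int\psi_e\,d\nu_e\le\sum_e\int\psi_e\,d\nu_e'$ for all admissible $\vec\nu\,'$. Let $\ell_e$ be the infimum of $\int\psi_e\,d\nu$ over compactly supported probability measures $\nu$ of finite energy on $\Gamma_e$. Then
\[
\sum_e\int\psi_e\,d\nu_e\le\sum_e\ell_e\,y_e
\]
for every vector $y\ge0$ with $\sum_e\iota_{j,e}y_e=\theta_j$ for all $j$. Some such $y$ is strictly positive, so all $\ell_e$ are finite.

By its definition, $\ell_e\le\psi_e$ q.e.\ on $\Gamma_e$. Hence $\psi_e=\ell_e$ holds $\nu_e$-a.e., and the masses of the $\nu_e$ minimize $\sum\ell_ey_e$. Linear programming duality gives constants $c_j$ with $\sum_j\iota_{j,e}c_j\le\ell_e$, with equality if $\nu_e\ne0$. This proves \eqref{feas} and \eqref{slack}.

The negative parts of the $\sigma_j$ have compact support. So on a real edge $\psi_e(x)\to\infty$ as $|x|\to\infty$, and $\nu_e$ has compact support.
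\end{proof}

The $u_j$ are quasi-continuous functions in $H^1_{\rm loc}(\C)$. In particular they are locally absolutely continuous on almost every horizontal and vertical line. The function $u_j-Q_j+\theta_j\log|z|$ is bounded and harmonic near infinity.

\section{Rational curves, the $\xi$-function and the $\lambda$-function}\label{sec:curve}

\subsection{Blocks and chains}

\begin{definition}
Let $K\subset\{1,\dots,p\}$ and $L\subset\{1,\dots,q\}$ be non-empty. A \emph{block} is a pair of real rational functions
\[
X(v)=X(0)+\sum_{l\in L}\frac{B_lv}{v+\beta_l},\qquad Y(v)=Y(0)+\sum_{k\in K}\frac{A_kv}{v-\alpha_k},
\]
with $A_k,B_l,\alpha_k,\beta_l>0$, such that for $k\in K$ and $l\in L$
\begin{equation}\label{block}
X(\alpha_k)=a_k,\quad Y(-\beta_l)=b_l,\quad \sum_{l'\in L}P_{k,l'}=\theta_k,\quad\sum_{k'\in K}P_{k',l}=\theta_{p+l}.
\end{equation}
Here $TP_{k,l}=A_kB_l\alpha_k\beta_l/(\alpha_k+\beta_l)^2$. A \emph{chain} is a finite sequence of blocks whose sets $K$ and $L$ partition the two index sets, such that $(X(\infty),Y(\infty))$ for each block equals $(X(0),Y(0))$ for the next.
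\end{definition}

The last two conditions in \eqref{block} say that $Y\,dX$ has residue $T\theta_k$ at $\alpha_k$, and that $X\,dY$ has residue $T\theta_{p+l}$ at $-\beta_l$. For a block we put $z_s=(1-s)X+sY$, $f=Y-X$ and
\[
J_X(v)=\sum_l\frac{B_l\beta_l}{|v+\beta_l|^2},\qquad J_Y(v)=\sum_k\frac{A_k\alpha_k}{|v-\alpha_k|^2},\qquad\tau=\frac{J_X}{J_X+J_Y}.
\]
The function $\tau$ is continuous on the Riemann sphere. It equals $0$ only at the $\alpha_k$, and $1$ only at the $-\beta_l$. We have
\begin{equation}\label{imag}
\Im f=-(J_X+J_Y)\Im v,\qquad \Im z_s=(s-\tau)\Im f,
\end{equation}
and $z_s'=(J_X+J_Y)(\tau-s)$ on the real line.

\begin{lemma}\label{lem:CS}
Every block satisfies $J_Y\min_k|X-a_k|^2\le TJ_X$ and $J_X\min_l|Y-b_l|^2\le TJ_Y$. In particular $\min_k|X-a_k|\cdot\min_l|Y-b_l|\le T$.
\end{lemma}

\begin{proof}
We have $X(v)-a_k=(v-\alpha_k)\sum_lB_l\beta_l(v+\beta_l)^{-1}(\alpha_k+\beta_l)^{-1}$. Since $A_k\alpha_kJ_X(\alpha_k)=T\theta_k$, the Cauchy-Schwarz inequality gives
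\[
\frac{A_k\alpha_k}{|v-\alpha_k|^2}\,|X(v)-a_k|^2\le T\theta_kJ_X(v).
\]
Now sum over $k\in K$. The second inequality is symmetric.
\end{proof}

\begin{lemma}\label{lem:chain}
A chain exists. If $G$ is connected, then every chain consists of one block.
\end{lemma}

\begin{proof}
Assume first that $\theta$ is generic, in the sense that $\sum_K\theta_k=\sum_L\theta_{p+l}$ only if $K$ and $L$ are both empty or both full. Put $X_+=a_1+1$. For $Y_+>b_1$ we maximize
\[
\sum_{k,l}\sqrt{TP_{k,l}A_k'B_l'}
\]
over couplings $P$ of the vectors \eqref{theta}, and over $A_k',B_l'\ge0$ with $\sum A_k'(X_+-a_k)=\sum B_l'(Y_+-b_l)=1$. The maximum is continuous in $Y_+$. It tends to $\infty$ as $Y_+\downarrow b_1$ and to $0$ as $Y_+\to\infty$. We choose $Y_+$ so that it equals $1$, and we fix a maximizer.

The square root has infinite slope at $0$. So if $P_{k,l}>0$, then $A'_k$ and $B_l'$ are both positive or both zero. By genericity they are all positive. Moving $P$ towards the product coupling shows in the same way that all $P_{k,l}>0$. The Lagrange conditions now give real numbers $\alpha_k,\beta_l$ with
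\[
\sqrt{\frac{A_k'B_l'}{TP_{k,l}}}=\alpha_k+\beta_l,\qquad
\sum_l\frac{B_l'}{\alpha_k+\beta_l}=X_+-a_k,\qquad\sum_k\frac{A_k'}{\alpha_k+\beta_l}=Y_+-b_l .
\]
The multipliers in the last two equations equal the maximum, which is $1$. Put $X=X_+-\sum B_l'/(v+\beta_l)$ and $Y=Y_++\sum A_k'/(v-\alpha_k)$. To the right of its poles, $X$ increases from $-\infty$ to $X_+$, and all $\alpha_k$ lie in this interval. Translate $v$ so that the point of this interval where $X=a_p-1$ becomes the origin. Then $\alpha_k,\beta_l>0$, and we have a block with $A_k=A_k'/\alpha_k$ and $B_l=B_l'/\beta_l$.

In general we approximate $\theta$ by generic vectors. The blocks just constructed have $X(0)=a_p-1$ and $X(\infty)=a_1+1$. By Lemma \ref{lem:CS}, $Y(0)$ and $Y(\infty)$ are bounded. Hence so are $\sum B_l=X(\infty)-X(0)$ and $\sum A_k=Y(\infty)-Y(0)$. Along a subsequence, $Y(0)$, $A_k$ and $B_l$ converge, and all ratios between the numbers $\alpha_k,\beta_l$ converge in $[0,\infty]$. Group these numbers into classes of comparable size.

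By the mass conditions in \eqref{block}, the limits of $A_k$ and $B_l$ are positive, and each class contains both an $\alpha_k$ and a $\beta_l$. Also $P_{k,l}\to0$ between different classes. If $\kappa$ is a member of a class, then $(X(\kappa v),Y(\kappa v))$ converges to a block. The smaller classes contribute their $A_k$ and $B_l$ to its constant terms, and the larger ones contribute nothing. In order of increasing size these blocks form a chain.

In any block, $X(0)<a_k<X(\infty)$, $Y(0)<b_l<Y(\infty)$ and $\sum_K\theta_k=\sum_L\theta_{p+l}$. So a chain with more than one block forces $G$ to be disconnected.
\end{proof}

\subsection{The functions $\xi$ and $\lambda$}

We fix any chain. To each block belongs the trapezoid $0\le s\le1$, $z_s(0)\le y\le z_s(\infty)$. Consecutive trapezoids share a side. We call a root of $z_s(v)=y$ \emph{distinguished} if $\Im v<0$, or $v$ is real with $vz_s'(v)\ge0$, or $v=\infty$.

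\begin{lemma}\label{lem:root}
Consider one block, and let $0<s<1$ and $y\in\R$. Then $z_s(v)=y$ has at most one pair of non-real roots, counted with multiplicity, and none if $(s,y)$ is outside the trapezoid. In the trapezoid there is exactly one distinguished root $v(s,y)$. It is continuous and extends continuously to $s=0$ and $s=1$. The point $v(0,y)$ is the solution of $X(v)=y$ in $[0,\infty]$, and $s|f(v(s,y))|^2$ is bounded near $(0,a_k)$.
\end{lemma}

\begin{proof}
The poles cut the extended real line into $|K|+|L|$ arcs. On the arc through $0$, $z_s$ tends to $-\infty$ at both ends. On the arc through $\infty$ it tends to $+\infty$ at both ends. On each other arc it goes from $+\infty$ to $-\infty$ as $|v|$ increases, so such an arc contains an odd number of roots. As $z_s$ has degree $|K|+|L|$, only two roots remain. They are complex conjugate or they lie in one arc. Outside the trapezoid they lie in the arc through $0$ or $\infty$.

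Let $(s,y)$ be in the trapezoid. A simple root that is alone in its arc has $vz_s'(v)<0$. If an arc contains three roots, only the middle one is distinguished. If the arc through $0$ contains two roots, then $0$ is not strictly between them, because $z_s(0)\le y$. Only the one nearer to $0$ is then distinguished. The arc through $\infty$ is similar. This proves existence and uniqueness. A limit of distinguished roots is distinguished, which gives continuity for $0<s<1$.

Now let $(s,y)\to(0,y_0)$, and let $v_0$ be a limit point of $v=v(s,y)$. We have $\tau(v)=s$ if $v$ is non-real, $\tau(v)\le s$ if $v<0$, and $\tau(v)\ge s$ if $v>0$. Hence $v_0\in[0,\infty]$. If $v_0=\alpha_k$, then $s\le\tau(v)=O(|v-\alpha_k|^2)$, so $s|f(v)|^2$ is bounded. In all cases $sf(v)\to0$, so $X(v_0)=y_0$. This determines $v_0$, since $X$ increases on $[0,\infty]$. The side $s=1$ is symmetric.
\end{proof}

Put $\xi(s,y)=f(v(s,y))$ in each trapezoid. On the upper and lower side of a trapezoid, $\xi$ is the slope of that side. We extend $\xi$ by these constants above and below the union of the trapezoids. Then $\xi$ is continuous on $[0,1]\times\R$ except at the points $(0,a_k)$ and $(1,b_l)$, and it is bounded away from these points. We define
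\[
\rho(s,y)=\frac{\Im\xi(s,y)}{\pi T}\ge0 .
\]
Since $X=y-sf$ and $Y=y+(1-s)f$ at a root, Lemma \ref{lem:CS} gives
\begin{equation}\label{rhobound}
\pi^2Ts(1-s)\,\rho(s,y)^2\le1 .
\end{equation}

\begin{lemma}\label{lem:lambda}
On the domain of $\xi$ there is a $C^1$ function $\lambda$ with
\begin{equation}\label{dlambda}
T\,d\lambda=\xi\,dy-\tfrac12\xi^2\,ds .
\end{equation}
Its real part $\Pi$ tends to $-\infty$ at each point $(0,a_k)$. For $0<s<1$, $\rho(s,\cdot)$ is a probability density. As $s\downarrow0$ its support shrinks to $\{a_1,\dots,a_p\}$, and for small $s$ its mass near $a_k$ is exactly $\theta_k$.
\end{lemma}

\begin{proof}
In a trapezoid put $T\lambda=\int^vf\,dX+\frac s2f(v)^2$ at $v=v(s,y)$, with the primitive taken in the closed lower half-plane. Where the root is simple, \eqref{dlambda} follows from $y=X+sf$. The other points lie on an algebraic curve, which meets almost every horizontal and vertical line in a finite set. By continuity \eqref{dlambda} holds throughout the trapezoid. We match the constants along the common sides and extend $\lambda$ affinely outside.

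Near $(0,a_k)$ we have $\lambda=\theta_k\log(v-\alpha_k)+O(1)$ by Lemma \ref{lem:root}, so $\Pi\to-\infty$. The same residue shows that $\Im\lambda(0,\cdot)$ jumps by $\pi\theta_k$ at $a_k$. Where $\rho>0$ we have $\tau(v)=s$. For small $s$ this forces $v$ to be near some $\alpha_k$, and $y$ near $a_k$. Finally $\partial_y\Im\lambda=\pi\rho$, and $d\,\Im\lambda=0$ where $\rho=0$. This gives the statements on the masses.
\end{proof}

Time reversal replaces $(X(v),Y(v))$ by $(Y(-v),X(-v))$. It replaces $\xi(s,y)$ by $-\overline{\xi(1-s,y)}$ and $\Pi(s,y)$ by $-\Pi(1-s,y)$. Each statement about the starting points thus has a counterpart for the ending points.

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{sec:limit}

We use two known results on non-intersecting bridges of variance $T/n$.

The first is the limit theorem of \cite{GZ} and \cite[Section 2]{Gui}, see also \cite[Section 2]{Hua}; we state it after Brownian scaling. Suppose that the endpoints at times $s_0<s_1$ are uniformly bounded, and that their empirical measures converge to measures with bounded densities. Then the empirical measure at time $s$ converges weakly in probability to $\tilde\rho(s,y)dy$, where $(\tilde\rho,\tilde u)$ minimizes
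\[
S(\tilde\rho,\tilde u)=\int_{s_0}^{s_1}\!\!\int\Big(\tilde u^2\tilde\rho+\frac{\pi^2T^2}{3}\tilde\rho^3\Big)dy\,ds .
\]
The minimum is over weakly continuous paths of probability densities with the given end values that satisfy $\partial_s\tilde\rho+\partial_y(\tilde u\tilde\rho)=0$ weakly.

The second is monotonicity \cite[Lemmas 2.6 and 2.7]{CH}. If the endpoints of one ensemble lie below those of another, then the ensembles can be coupled so that corresponding paths are ordered in the same way. For the positions at time $t$, this extends to coinciding endpoints by taking a limit.

Take $s_0=\varepsilon$, $s_1=1-\varepsilon$ and $u=\Re\xi$. The imaginary part of \eqref{dlambda} shows that $(\rho,u)$ solves the continuity equation. Let $(\tilde\rho,\tilde u)$ have finite action and the same end values. We test its continuity equation against $\Pi$, which is $C^1$ with bounded gradient on $[s_0,s_1]\times\R$. By \eqref{dlambda} we obtain
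\[
S(\tilde\rho,\tilde u)-S(\rho,u)=\iint\Big((\tilde u-u)^2\tilde\rho+\frac{\pi^2T^2}{3}(\tilde\rho-\rho)^2(\tilde\rho+2\rho)\Big)dy\,ds .
\]
So $\rho$ is the minimizing density.

For small $\varepsilon$, place $n_k$ starting points at the quantiles of the part of $\rho(\varepsilon,\cdot)$ near $a_k$. Choose ending points at time $1-\varepsilon$ likewise. By Lemma \ref{lem:lambda} their empirical measures converge to the end values of $\rho$. So the resulting bridges $\tilde x_j$ have limiting density $\rho$.

The paths $(1-2\varepsilon)^{-1/2}\tilde x_j(\varepsilon+(1-2\varepsilon)s)$ are non-intersecting bridges of variance $T/n$ on $[0,1]$. Their endpoints differ from ours by at most $\delta(\varepsilon)$, where $\delta(\varepsilon)\to0$. By monotonicity, our positions at time $t$ lie stochastically between theirs shifted by $\pm\delta(\varepsilon)$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives convergence to
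\begin{equation}\label{mustar}
d\mu^*(x)=\rho(t,x)\,dx .
\end{equation}
Note that this formula holds for every chain. Each boundary point of $\{\rho(t,\cdot)>0\}$ is a critical value of $z_t$ for some block. There are at most $2(p+q-1)$ of those. \qed

\section{Construction of the global lenses}\label{sec:lens}

We construct the lens family of size $p$. The other one is obtained by time reversal. We write $z=x+\ii\eta$, and $\C_+$ is the upper half-plane.

\subsection{Saddle points}

For $z\in\C_+$ and $0\le s<t$ put
\[
\Phi_z(s,y)=\Pi(s,y)+\Re\frac{(z-y)^2}{2T(t-s)},\qquad\zeta=\frac{z-y}{t-s}.
\]
By \eqref{dlambda},
\begin{equation}\label{gradPhi}
T\partial_y\Phi_z=\Re(\xi-\zeta),\qquad 2T\partial_s\Phi_z=\Re(\zeta^2-\xi^2).
\end{equation}
Since $\Im\zeta>0$ and $\Im\xi\ge0$, the critical points are the solutions of $\xi=\zeta$. By \eqref{imag}, the map $(s,y)\mapsto v(s,y)$ matches them bijectively with the roots of
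\begin{equation}\label{aroots}
z_t(v)=z,\qquad\Im v<0,
\end{equation}
taken over all blocks. The inverse map is $s=\tau(v)$, $y=z_s(v)$.

No root of $z_t(v)=z$ can cross the extended real line while $z\in\C_+$. For large $z$, the roots \eqref{aroots} are those near the $\alpha_k$. So there are always $p$ of them. They are simple for $z$ outside a finite set $Z$, and we label them locally as $v_1(z),\dots,v_p(z)$.

Near a critical point, $\Phi_z$ is real analytic. There we have $(t-s)(\xi-\zeta)=z_t(v)-z$ and $dy-\xi\,ds=z_s'(v)\,dv$, with $z_s'(v)\neq0$ by Lemma \ref{lem:root}. So $v$ is a local coordinate, and the Hessian is
\[
\frac{1}{T(t-s)}\,\Re\big(z_t'(v)z_s'(v)\,dv^2\big).
\]
For $z\notin Z$ all critical points are therefore non-degenerate saddles. The critical values $h_r(z)$ satisfy
\begin{equation}\label{gradh}
T(\partial_x-\ii\partial_\eta)h_r=f(v_r(z))=\frac{z-X(v_r(z))}{t}.
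\end{equation}
Thus they are harmonic, with gradients that are bounded on bounded sets.

For large $z$ we take $v_k$ near $\alpha_k$. Then \eqref{block} gives the real Laurent series
\begin{equation}\label{finf}
\frac{f(v_k(z))}{T}=\frac{z-a_k}{Tt}-\frac{\theta_k}{z}+O(z^{-2}).
\end{equation}
So $h_k-Q_k+\theta_k\log|z|$ extends to a bounded harmonic function near infinity that is even in $\eta$.

As $z\to x\in\R$ we have $\partial_\eta h_r\to0$, with one exception if $\rho(t,x)>0$. In that case exactly one root tends to $v(t,x)$. We call it the \emph{active} root, and for it $\partial_\eta h_r\to-\pi\rho(t,x)$.

Hence $T^{-1}\sum_r f(v_r)-\sum_k(z-a_k)/(Tt)$ is bounded and analytic in $\C_+$, vanishes at infinity, and has imaginary part $\pi\rho(t,\cdot)$ on $\R$. It therefore equals $-\int(z-x)^{-1}d\mu^*(x)$, and
\begin{equation}\label{trace}
\sum_{r=1}^ph_r=\sum_{k=1}^pQ_k+U^{\mu^*}+\text{const}.
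\end{equation}

\subsection{Merging of the wells}

The \emph{wells} are $W_0=(t,x)$ and $W_k=(0,a_k)$, $k=1,\dots,p$. We restrict $\Phi_z$ to the triangle
\[
\mathcal K=\{(s,y):0\le s\le t,\ |y-x|\le\Lambda(t-s)\}.
\]
We take $\Lambda$ so large that the saddles and $W_1,\dots,W_p$ lie strictly between the slanted sides, and that $|\xi|<\Lambda$ on these sides. One $\Lambda$ serves for all $z$ in a bounded set. Then $\Phi_z:\mathcal K\to[-\infty,\infty)$ is continuous, and it equals $-\infty$ exactly at the wells. For $k\ne m$ in $\{0,\dots,p\}$ and $z\in\C_+\setminus Z$ we define
\[
d_{k,m}(z)=\inf_\gamma\,\max_\gamma\Phi_z ,
\]
where $\gamma$ runs over the paths in $\mathcal K$ from $W_k$ to $W_m$.

\begin{lemma}\label{lem:tree}
The numbers $d_{k,m}(z)$ do not depend on $\Lambda$. Each point of $\C_+\setminus Z$ has a neighborhood with the following property. There is a fixed tree on $\{0,\dots,p\}$, with edges labelled $r=1,\dots,p$, such that in this neighborhood
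\[
d_{k,m}(z)=\max\{h_r(z):r\text{ lies on the tree path from }k\text{ to }m\}.
\]
\end{lemma}

\begin{proof}
At every point of $\mathcal K$ other than a well or a saddle, $\Phi_z$ has a negative derivative in some direction pointing into $\mathcal K$. On the slanted sides this follows from \eqref{gradPhi}, since $|\Re\zeta|=\Lambda>|\xi|$. On the side $s=0$, $\xi$ is real. So there either $\partial_y\Phi_z\ne0$, or $2T\partial_s\Phi_z=-(\Im\zeta)^2<0$.

It follows that the wells are the only local minima, so every component of a set $\{\Phi_z<c\}$ contains a well. A partition of unity also gives a descending vector field whose flow preserves $\mathcal K$. The deformation argument of Morse theory \cite[\S3]{Mil} therefore applies. As $c$ increases, the components of $\{\Phi_z\le c\}$ change only at the levels $h_r$, where a descending arc through the saddle is attached. For very negative $c$ the wells lie in different components.

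Prolong the arc through saddle $r$ to a path $\gamma_r$ between wells, with $\Phi_z<h_r$ on $\gamma_r$ except at the saddle. By induction on the levels, two wells are connected in $\{\Phi_z\le c\}$ exactly when they are connected by paths $\gamma_r$ with $h_r\le c$. As $\mathcal K$ is connected, the $p$ paths form a connected graph on $p+1$ vertices, that is, a tree. This gives the formula at $z$, for any choice of such paths.

The same paths serve for larger $\Lambda$. They also serve for nearby $z$, after a small modification near the non-degenerate saddles and near $W_0$. This completes the proof.
\end{proof}

By Lemma \ref{lem:tree} and \eqref{gradh}, the $d_{k,m}$ extend to locally Lipschitz functions on $\overline{\C_+}$. We extend the $d_{k,m}$ and $h_r$ to the lower half-plane as even functions of $\eta$. For every $z$ and $c$, the relation ``$k=m$ or $d_{k,m}(z)\le c$'' is an equivalence relation on $\{0,\dots,p\}$. We call its classes the \emph{$c$-classes}. Define
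\[
u_k^*=\min_{0\le m<k}d_{k,m},\qquad k=1,\dots,p .
\]
Then $u_k^*\le c$ exactly when $k$ is not the least element of its $c$-class. Counting classes shows that $(u_k^*(z))$ is a permutation of $(h_r(z))$.

\begin{lemma}\label{lem:inf}
We have $u_k^*=d_{0,k}=h_k$ for all $k$ when $|z|$ is large. The same holds on every horizontal line in $\C_+\setminus Z$ along which $\partial_xh_1<\dots<\partial_xh_p$.
\end{lemma}

\begin{proof}
For $s\le t$ we have $\Pi(s,y)\le C(1+|y-a_k|)$. On the segment from $W_k$ to $W_0$, with $\kappa=|x-a_k|/t$, this gives
\[
\Phi_z\le C(1+s\kappa)+Q_k(z)-\frac{s\kappa^2}{2T}\le Q_k(z)+C'.
\]
So $d_{0,k}\le h_k+O(\log|z|)$ as $z\to\infty$. Since $\sum d_{0,k}\ge\sum u_k^*=\sum h_k$, we get $d_{0,k}=h_k+O(\log|z|)$. Now $d_{0,k}$ is one of the $h_m$, and $h_m-h_k=(a_k-a_m)x/(Tt)+O(\log|z|)$. Hence $d_{0,k}=h_k$ when $|z|$ and $|x|/\log|z|$ are large.

Consider a horizontal line on which the slopes are ordered as stated. Any two of the $h_m$ agree at no more than one point of it. By Lemma \ref{lem:tree}, $d_{0,k}$ is locally a maximum of some of them. So the index $m$ for which $d_{0,k}=h_m$ is non-decreasing in $x$. It equals $k$ at both ends of the line, hence throughout. By \eqref{finf} this applies to all lines with large $\eta$, which covers the remaining large $z$.

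Finally, $u_k^*\le d_{0,k}=h_k$ for all $k$, together with $\sum u_k^*=\sum h_k$, gives $u_k^*=h_k$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $d_0=\min_kd_{0,k}$. Then $d_0(x)\ge\Pi(t,x)$ for all $x\in\R$. If $\rho(t,x)>0$, then equality holds. Moreover, in that case and for small $\eta>0$, we have $h_r(x+\ii\eta)=d_0(x+\ii\eta)$ for the active root and for no other root.
\end{lemma}

\begin{proof}
On the section $s=t-\eta$ of $\mathcal K$ we have $\Phi_z\ge\Pi(t,x)-O(\eta)$. This section separates $W_0$ from the other wells, which proves the inequality.

Let $\rho(t,x)>0$. Consider the segment $y=x-(t-s)\Re\xi(t,x)$, which lies in $\mathcal K$. By \eqref{dlambda} there are $s_1<t$ and $c,c'>0$, independent of $\eta$, such that on its part $s_1\le s<t$
\[
\Phi_z\le\Pi(t,x)-c(t-s)-\frac{\eta^2}{2T(t-s)}\le\Pi(t,x)-c'\eta .
\]
The endpoint at $s=s_1$ lies in a component of $\{\Phi_z<\Pi(t,x)-c(t-s_1)\}$, and this component contains a well. For small $\eta$ it cannot cross the section $s=t-\eta$, so the well is not $W_0$. Hence
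\[
\Pi(t,x)-O(\eta)\le d_0(x+\ii\eta)\le\Pi(t,x)-c'\eta .
\]
A root that is not active has $h_r(x+\ii\eta)=h_r(x+\ii0)+o(\eta)$, which cannot satisfy these bounds for small $\eta$. Since $d_0$ is one of the $h_r$, the lemma follows.
\end{proof}

\subsection{The lens system $\LL^*$}

We regard $\R^p$ as a space of row vectors, with standard basis $\mathbf e_1,\dots,\mathbf e_p$, and we put $\mathbf e_0=0$. A basis $(\mathbf b_r)$ with real weights $(w_r)$ is said to \emph{represent} the function
\[
N\Big(\sum x_r\mathbf b_r\Big)=\max\{w_r:x_r\ne0\},\qquad N(0)=-\infty .
\]
Let $N_z^*(\mathbf x)$ be the least $c$ with $\mathbf x\in\spn\{\mathbf e_k-\mathbf e_m:d_{k,m}(z)\le c\}$.

Take a weighted tree on $\{0,\dots,p\}$ such that, for each $c$, the edges of weight at most $c$ have the $c$-classes as components. Then its edge vectors $\mathbf e_k-\mathbf e_m$ represent $N_z^*$. This applies to the tree of Lemma \ref{lem:tree} with weights $h_r(z)$.

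For a map $\phi$ on $\{1,\dots,p\}$ with $0\le\phi(k)<k$, let $M_\phi$ have rows $\mathbf e_k-\mathbf e_{\phi(k)}$. Put
\[
\Omega_{M_\phi}=\{z:d_{k,\phi(k)}(z)=u_k^*(z)\text{ for all }k\},
\]
and intersect this set with a large closed disk if $\phi\not\equiv0$. These sets are closed, and they cover $\C$ by Lemma \ref{lem:inf}. So they form a lens family. Time reversal, with the function $-\Pi(1-s,y)$, gives a second family and functions $u_{p+l}^*$. The two families form the lens system $\LL^*$.

\begin{lemma}\label{lem:feas}
The functions $u_j^*$ satisfy \eqref{feas} for $\LL^*$.
\end{lemma}

\begin{proof}
Let $z\in\Omega_{M_\phi}$. If $u_k^*\le c$, then $\phi(k)$ is a smaller element of the $c$-class of $k$. So the tree with edges $\{k,\phi(k)\}$ and weights $u_k^*$ is of the above kind, and the rows of $M_\phi$ represent $N_z^*$.

If $z\in\Omega_M\cap\Omega_{M'}$, we evaluate $N_z^*$ on row $k$ of $M'$ in both bases. This gives $u_k^*=\max\{u_m^*:(M'M^{-1})_{k,m}\ne0\}$, which is \eqref{feas} for lens edges.

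If $x\in\Sigma_k$, then $x\in\Omega_{M_\phi}$ for some $\phi$ with $\phi(k)=0$. So $u_k^*(x)=d_{0,k}(x)\ge\Pi(t,x)$ by Lemma \ref{lem:real}. Likewise $u_{p+l}^*\ge-\Pi(t,\cdot)$ on $\Sigma_{p+l}$. Adding gives \eqref{feas} for real edges.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Let $\LL$ be any lens system, with $u_j$ as in Lemma \ref{lem:EL}. Put $w_j=u_j-u_j^*$. By Lemma \ref{lem:inf}, $w_j$ is bounded and harmonic near infinity. For $w,u\in H^1_{\rm loc}$ with $u$ harmonic near infinity we write
\[
\langle w,u\rangle=\frac1{2\pi}\int_{\C}\nabla(\chi w)\cdot\nabla u ,
\]
where $\chi$ is a smooth compactly supported cutoff that equals $1$ on a large disk. This does not depend on $\chi$. We have $\langle w_j,u_j\rangle=\int w_j\,d\sigma_j$ and $2\pi\langle w_j,w_j\rangle=\int|\nabla w_j|^2$.

\subsection{A divergence inequality}

For $z\in\Omega_M$, let $N_z$ be represented by the rows of $M$ with weights $u_1(z),\dots,u_p(z)$. Let $N_z'$ be defined in the same way from $M'$, with $z\in\Omega_{M'}$. By \eqref{contours} and \eqref{feas}, the value of $N_z$ on row $k$ of $M'$ is $u_k(z)$, for q.e.\ $z$. So $N_z\le N_z'$, and equality holds by symmetry. Thus $N_z$ is well defined q.e.

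The numbers $h_r(z)$ are distinct for almost every $z$, as one sees by analytic continuation to infinity. At such points we define
\[
g_r(z)=\min\{N_z(\mathbf x):N_z^*(\mathbf x)=h_r(z)\},\qquad\mathbf V=\sum_{r=1}^p(g_r-h_r)\nabla h_r .
\]
The field $\mathbf V$ does not depend on the labelling, and it lies in $L^2_{\rm loc}(\C)$. For large $z$ the standard basis represents both $N_z$ and $N_z^*$, so there $\mathbf V=\sum_{k}w_k\nabla u_k^*$.

\begin{lemma}\label{lem:div}
In the sense of distributions on $\C\setminus\R$,
\begin{equation}\label{div}
\mathrm{div}\,\mathbf V\le\frac12\sum_{k=1}^p\big(|\nabla u_k|^2-|\nabla u_k^*|^2\big)-\frac1{2p}\big|\nabla U^{\mu^{\LL}-\mu^*}\big|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathbf V\in L^2_{\rm loc}$ and points have zero capacity, the set $Z$ is removable. So we may work in a neighborhood as in Lemma \ref{lem:tree}, or in its mirror image. Let $\mathbf b_1,\dots,\mathbf b_p$ be the edge vectors of the tree. For each linear order $\omega$ on the labels, put
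\[
g_r^\omega(z)=\min\big\{N_z(\mathbf x):\mathbf x\in\mathbf b_r+\spn\{\mathbf b_{r'}:r'\text{ precedes }r\}\big\}.
\]
Let $C_\omega\subset\R^p$ be the open set of vectors whose coordinates increase in the order $\omega$. With $h=(h_1,\dots,h_p)$, we have $g_r(z)=g_r^\omega(z)$ when $h(z)\in C_\omega$.

\emph{Step 1: concavity.} Fix $z$. If $K$ is an initial segment of $\omega$, then for each $c$
\[
\#\{r\in K:g_r^\omega\le c\}=\dim\big(\spn\{\mathbf b_r:r\in K\}\cap\{N_z\le c\}\big).
\]
Hence $g^\omega=(g_r^\omega)$ is a permutation of $(u_k)$. Moreover $\sum_{r\in K}g_r^\omega$ is the same for all orders in which $K$ comes first. Given any order $\omega'$, moving $K$ to the front without reordering it can only increase $g_r^{\omega'}$ for $r\in K$. So $\sum_Kg_r^{\omega'}\le\sum_Kg_r^\omega$, with equality for the full set.

Summation by parts gives $\mathbf y\cdot g^\omega\le\mathbf y\cdot g^{\omega'}$ for $\mathbf y\in C_\omega$. Thus the concave function $\Psi(\mathbf y)=\min_\omega\mathbf y\cdot g^\omega$ has gradient $g^\omega$ on $C_\omega$.

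\emph{Step 2: regularity.} On $\Omega_M$, the function $g_r^\omega$ is a fixed minimum of maxima of the $u_k$. These expressions agree q.e.\ on the overlaps, and the cover is finite and closed. So on almost every horizontal or vertical line, $g_r^\omega$ is a continuous selection from the locally absolutely continuous functions $u_k$. It is then itself locally absolutely continuous on such a line.

Consequently $g_r^\omega\in H^1_{\rm loc}$, with $\nabla g_r^\omega=\nabla u_k$ a.e.\ on the set where $g_r^\omega=u_k$. This gives $\sum|\nabla g_r^\omega|^2=\sum|\nabla u_k|^2$ a.e. In the same way $\sum|\nabla h_r|^2=\sum|\nabla u_k^*|^2$ a.e.

\emph{Step 3: smoothing.} Let $\kappa_\omega$ be the convolution of the indicator of $C_\omega$ with a mollifier on $\R^p$. Then $\kappa_\omega\ge0$ and $\sum\kappa_\omega=1$. Put
\[
\tilde{\mathbf V}=\sum_\omega\kappa_\omega(h)\sum_r(g_r^\omega-h_r)\nabla h_r .
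\]
Since the $h_r$ are harmonic,
\[
\mathrm{div}\,\tilde{\mathbf V}=\sum_{r,r'}\Big(\sum_\omega\partial_{r'}\kappa_\omega(h)\,g_r^\omega\Big)\nabla h_r\cdot\nabla h_{r'}+\sum_\omega\kappa_\omega(h)\sum_r\nabla(g_r^\omega-h_r)\cdot\nabla h_r .
\]
The matrix in the first term is the Hessian of the mollified $\Psi$, so that term is non-positive. In the second term,
\[
2\sum_r\nabla(g_r^\omega-h_r)\cdot\nabla h_r=\sum_r\big(|\nabla g_r^\omega|^2-|\nabla h_r|^2-|\nabla(g_r^\omega-h_r)|^2\big).
\]
By \eqref{trace}, $\sum_r(g_r^\omega-h_r)$ is $U^{\mu^{\LL}-\mu^*}$ plus a constant. Step 2 and the Cauchy-Schwarz inequality now give \eqref{div} for $\tilde{\mathbf V}$. As the mollifier shrinks, $\tilde{\mathbf V}\to\mathbf V$ by dominated convergence.
\end{proof}

\subsection{Integration over the plane}

\begin{proposition}\label{prop:key}
For every lens system,
\[
\sum_{j=1}^{p+q}\langle w_j,u_j+u_j^*\rangle\ge\Big(\frac1p+\frac1q\Big)I(\mu^{\LL}-\mu^*).
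\]
\end{proposition}

\begin{proof}
For real $x$ put $\underline u(x)=\min\{u_k(x):k\le p,\ x\in\Sigma_k\}$. We claim that for almost every $x$, as $\eta\to0$ through the points where $\mathbf V$ is defined,
\begin{equation}\label{flux}
\liminf\ \big(-\mathbf V(x+\ii\eta)\cdot\nabla|\eta|\big)\ge\pi\rho(t,x)\big(\underline u(x)-\Pi(t,x)\big).
\end{equation}
We may assume that the $u_k$ are continuous on the vertical line through $x$. The roots that are not active then contribute $o(1)$.

Let $r$ be active and $|\eta|$ small. By Lemmas \ref{lem:tree} and \ref{lem:real}, the tree edge $r$ contains the vertex $0$, and no edge of smaller weight does. So $N_z^*(\mathbf x)=h_r$ implies $\mathbf x\mathbf 1\ne0$. If $z\in\Omega_M$, the expansion of such an $\mathbf x$ in the rows of $M$ must use a row $k$ with $(M\mathbf 1)_k\ne0$. The sets of the cover are closed, so for small $|\eta|$ we also have $x\in\Omega_M$, and thus $x\in\Sigma_k$. Hence $\liminf g_r\ge\underline u(x)$. Since $h_r\to\Pi(t,x)$, we obtain \eqref{flux}.

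Let $\vartheta$ vanish for $|\eta|\le\varepsilon$, equal $1$ for $|\eta|\ge2\varepsilon$, and be linear in $|\eta|$ in between. We test \eqref{div} against $\chi\vartheta$, with $\chi\ge0$, and let $\varepsilon\to0$. The function $\sup_{|\eta|\le1}|u_k(x+\ii\eta)|$ is locally integrable in $x$, because $u_k\in H^1_{\rm loc}$. So Fatou's lemma and \eqref{flux} give
\[
2\pi\int\big(\underline u-\Pi(t,\cdot)\big)d\mu^*\le\sum_{k=1}^p\int\Big(w_k\nabla u_k^*\cdot\nabla\chi+\frac\chi2\nabla w_k\cdot\nabla(u_k+u_k^*)\Big)-\frac1{2p}\int\chi\big|\nabla U^{\mu^{\LL}-\mu^*}\big|^2 .
\]
The $k$th term of the sum equals $\pi\langle w_k,u_k+u_k^*\rangle-\frac12\int w_k\nabla w_k\cdot\nabla\chi$. Replace $\chi(z)$ by $\chi(z/R)$ and let $R\to\infty$. Then $\int w_k\nabla w_k\cdot\nabla\chi\to0$, because $\nabla w_k=O(|z|^{-2})$. Since $\int|\nabla U^{\mu^{\LL}-\mu^*}|^2=2\pi I(\mu^{\LL}-\mu^*)$, we find
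\[
2\int\big(\underline u-\Pi(t,\cdot)\big)d\mu^*+\frac1pI(\mu^{\LL}-\mu^*)\le\sum_{k=1}^p\langle w_k,u_k+u_k^*\rangle .
\]

The same inequality holds for the ending vertices. There $p$, $\Pi$ and $\underline u$ are replaced by $q$, $-\Pi$ and $\underline u'(x)=\min\{u_{p+l}(x):x\in\Sigma_{p+l}\}$. By \eqref{feas} we have $\underline u+\underline u'\ge0$ almost everywhere on $\R$. Adding the two inequalities proves the proposition.
\end{proof}

\subsection{Proof of parts (b) and (c)}\label{sec:concl}

First let $\LL$ be a lens system for which the $u_j^*$ satisfy \eqref{feas}. By Lemma \ref{lem:feas}, $\LL^*$ is one. Then \eqref{slack} gives
\[
\sum_j\langle w_j,u_j\rangle=-\sum_j\int u_j^*\,d\sigma_j\le0 .
\]
Together with Proposition \ref{prop:key} this yields
\[
0\le\sum_j\langle w_j,w_j\rangle=2\sum_j\langle w_j,u_j\rangle-\sum_j\langle w_j,u_j+u_j^*\rangle\le0 .
\]
So the $w_j$ are constant, and both sums on the right vanish. Write $\sigma_j^*$ for the measures $\sigma_j$ of this system, and $E_0$ for its minimal energy. We have shown that
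\begin{equation}\label{ustar}
u_j^*=U^{\sigma_j^*}+Q_j+\text{const},\qquad\sum_j\int u_j^*\,d\sigma_j^*=0 .
\end{equation}

Now let $\LL$ be arbitrary. The measures $\sigma_j$ and $\sigma_j^*$ have the same mass. By \eqref{slack} and \eqref{ustar},
\[
E_0-E(\LL)=\frac12\sum_j\int(u_j+u_j^*)\,d(\sigma_j^*-\sigma_j)=\frac12\sum_j\int w_j\,d(\sigma_j+\sigma_j^*)=\frac12\sum_j\langle w_j,u_j+u_j^*\rangle .
\]
Proposition \ref{prop:key} now shows that $E^*=E_0$ and that \eqref{stability} holds. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Proofs of Theorems \ref{thm:low}--\ref{thm:ordered}}\label{sec:graph}

\subsection{The maximal number of groups}

Let $G$ be connected, so that the chain is a single block. For $z\in\C_+$ let $v_{p+1}(z),\dots,v_{p+q}(z)$ be the roots of $z_t(v)=z$ with $\Im v>0$, where $v_{p+l}$ is near $-\beta_l$ for large $z$. We count $\infty$ as a real point of the $v$-sphere.

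\begin{lemma}\label{lem:max}
Let $G$ be connected. Then $\supp(\mu^*)$ has $p+q-1$ components if and only if all critical points of $z_t$ are real and simple. In that case $\mu_i^*$ has mass $t_{k(i),l(i)}$, and its density is as described in Theorem \ref{thm:ordered}. Moreover, with $F_i(z)=\int(z-x)^{-1}d\mu_i^*(x)$,
\begin{equation}\label{sheets}
\frac{f(v_k)}{T}=\frac{z-a_k}{Tt}-\sum_{i:\,k(i)=k}F_i,\qquad
\frac{f(v_{p+l})}{T}=-\frac{z-b_l}{T(1-t)}+\sum_{i:\,l(i)=l}F_i .
\end{equation}
\end{lemma}

\begin{proof}
The function $z_t$ has $2(p+q-1)$ critical points, counted with multiplicity. Every boundary point of $\{\rho(t,\cdot)>0\}$ is the value of $z_t$ at a real critical point. This proves one implication. Conversely, by the root count in Lemma \ref{lem:root}, distinct real critical points have distinct values. At the value of a simple one, two real roots turn into a conjugate pair. This proves the other implication. By \eqref{imag} it also gives the statement on the densities.

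The $v_j$ are now analytic in $\C_+$. Inside $\Delta_i$ exactly two of them, say $v_{k'(i)}$ and $v_{p+l'(i)}$, have non-real boundary values. The argument for \eqref{trace}, applied to one root at a time, gives \eqref{sheets} with $k',l'$ in place of $k,l$. By \eqref{finf}, the masses of the $\mu_i^*$, placed at the pairs $(k'(i),l'(i))$, form a coupling of the vectors \eqref{theta}.

Let $z$ run vertically from an interior point $x$ of $\Delta_i$ to infinity. The saddle point of $\Phi_z$ that belongs to $v_{k'(i)}$ then traces a path in the strip $0<s<t$ from $(t,x)$ to $(0,a_{k'(i)})$. A point $(s,y)$ determines both $v$ and $z$. So paths with different $k'(i)$ are disjoint, and by planarity $k'$ is non-decreasing. The same holds for $l'$.

The coupling is therefore the monotone one. It has $p+q-1$ non-zero entries, so $(k'(i),l'(i))=(k(i),l(i))$ and the masses are as stated.
\end{proof}

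\subsection{Proof of Theorem \ref{thm:low}}

A root of \eqref{aroots} has $\tau(v)<t$. By Lemma \ref{lem:CS}, $X(v)$ then lies in a closed disk of radius $\sqrt{Tt/(1-t)}$ around one of the $a_k$. Under \eqref{T0} these disks have disjoint projections on $\R$. For large $z$ each disk receives one root, so by continuity this holds for all $z\in\C_+$.

Thus $Z=\emptyset$, and $\partial_xh_1<\dots<\partial_xh_p$ on $\C_+$ by \eqref{gradh}. Lemmas \ref{lem:inf} and \ref{lem:real} give $u_k^*=h_k=d_{0,k}$ everywhere, and $u_k^*\ge\Pi(t,\cdot)$ on $\R$. In the same way $u_{p+l}^*\ge-\Pi(t,\cdot)$ on $\R$. So the $u_j^*$ satisfy \eqref{feas} for the trivial system. By Section \ref{sec:concl} this system is a maximizer, and \eqref{ustar} holds for it.

Let $G$ be connected. The disks show that no two of $v_1,\dots,v_p$ meet on $\overline{\C_+}$. Likewise no two of $v_{p+1},\dots,v_{p+q}$ meet. So at a critical value in $\overline{\C_+}$, a multiple root consists of one root of each kind. It is therefore real and double. By conjugation this covers all critical points, and Lemma \ref{lem:max} applies.

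Comparing \eqref{sheets} with \eqref{gradh} and \eqref{ustar} gives $\sigma_k^*=\sum_{k(i)=k}\mu_i^*$ and $\sigma_{p+l}^*=\sum_{l(i)=l}\mu_i^*$. Hence the vector that puts $\mu_i^*$ on the $i$th edge of $G$, and zero elsewhere, minimizes \eqref{energy} for the trivial system. In particular it minimizes $E_G$. \qed

\subsection{Proof of Theorem \ref{thm:counter}}

Let $\alpha=6/5$ and $\kappa=1-\alpha^{-2}$, so that $0<\kappa<1/2$. For $r>0$, $\delta\ge0$ and $\beta>\alpha$ consider
\[
X(v)=v+\frac{\delta}{\beta-v},\qquad Y(v)=\frac1v+\frac{\kappa r^2}{v-\alpha}.
\]
The poles $0,\alpha$ of $Y$ are not separated by the poles $\beta,\infty$ of $X$. So a real M\"obius change of $v$ that preserves $\C_+$ turns this pair into a block. Its data are $a_1=X(\alpha)$, $a_2=X(0)$, $b_1=Y(\beta)$ and $b_2=0$. The numbers $T\theta_j$, and hence $T$, are given by the residues. For $\delta=0$ the point $b_1$ is absent.

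For small $\delta>0$ we have $\theta_3<\theta_1$. Then $G$ is connected, with $(k(i),l(i))=(1,1),(1,2),(2,2)$. We take $t=1/2$.

\emph{The case $\delta=0$.} Write $z^0$ for $z_{1/2}$. For small $r$ it has four real critical points. Two are near $\pm1$, and the others are $c_\pm=\alpha\pm r+O(r^2)$. The right one of the two support intervals is $[x_-,x_+]$, with $x_\pm=z^0(c_\pm)$. Let $\mu^0$ be the restriction of the limiting distribution to it. With $v=\alpha+r\omega$,
\[
2z^0=\alpha+\frac1\alpha+\kappa r\Big(\omega+\frac1\omega\Big)+O(r^2),\qquad
Y=\frac1\alpha+r\Big(\frac\kappa\omega-(1-\kappa)\omega\Big)+O(r^2).
\]
As $r\to0$, the distinguished root $v(x)$ over $[x_-,x_+]$ approaches the half circle $\omega=e^{-\ii\gamma}$, $0\le\gamma\le\pi$. Along it,
\[
r^{-1}\big(\Re Y(v(x))-Y(c_+)\big)\to(1-2\kappa)(1-\cos\gamma).
\]
We fix $r$ so small that
\begin{equation}\label{positive}
\int_{x_-}^{x_+}\big(\Re Y(v(x))-Y(c_+)\big)\,dx>0 .
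\end{equation}

Put
\[
H_\beta(x)=U^{\mu^0}(x)+\frac{(x-\alpha)^2+(x-Y(\beta))^2}{T}.
\]
By \eqref{sheets}, on $[x_-,x_+]$ we have $TH_\beta'=\Re f+2(x-Y(\beta))=2(\Re Y-Y(\beta))$. So \eqref{positive} says that $H_{c_+}(x_-)<H_{c_+}(z^0(c_+))$. By continuity we can fix $\beta\in(\alpha,c_+)$ with
\begin{equation}\label{violation}
H_\beta(x_-)<H_\beta(z^0(\beta)).
\end{equation}

\emph{Small $\delta>0$.} The four simple critical points persist. Since $(z^0)'(\beta)<0$, two more real ones appear near $\beta$. By Lemma \ref{lem:max} the support has three components.

As $\delta\to0$, the interval $\Delta_1$ shrinks to the point $z^0(\beta)>x_+$. Also $\mu_1^*\to0$ and $\mu_2^*\to\mu^0$. The densities are uniformly bounded by \eqref{rhobound}, so the potentials converge locally uniformly. Hence $2U^{\mu_1^*}+U^{\mu_2^*}+V_1/T$ converges locally uniformly to $H_\beta$ plus a constant.

By \eqref{violation}, for small $\delta$ this function is smaller near $x_-$ than anywhere on $\Delta_1$. It is the first variation of $E_G$ with respect to the first measure. So moving a little mass of $\mu_1^*$ to a neighborhood of $x_-$ lowers $E_G$. \qed

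\subsection{Proof of Theorem \ref{thm:ordered}}

\emph{(i) implies (ii).} On $\Delta_i$ the boundary values of $v_{k(i)}$ and $v_{p+l(i)}$ are complex conjugate. So \eqref{sheets} gives
\begin{equation}\label{balance}
2\sum_ja_{i,j}\Re F_j=V_i'/T\qquad\text{on }\Delta_i .
\end{equation}
We use displacement convexity \cite{McC}. Let $\vec\mu$ be ordered, with finite energy. There is a non-decreasing map $x\mapsto x+g(x)$ on $\bigcup\Delta_i$ that carries each $\mu_i^*$ to $\mu_i$. The inequality $\log(1+y)\le y$ gives
\[
E_G(\vec\mu)-E_G(\vec\mu^{\,*})\ge-\sum_{i,j}a_{i,j}\iint\frac{g(x)-g(y)}{x-y}\,d\mu_i^*(x)\,d\mu_j^*(y)+\frac1T\sum_i\int V_i'g\,d\mu_i^*+\frac{\int g^2d\mu^*}{2Tt(1-t)} .
\]
Restrict the double integrals to $|x-y|>\varepsilon$ and let $\varepsilon\to0$. Their integrand is at least $-1$, so they converge to the full integrals. The densities are H\"older continuous, so their truncated Hilbert transforms converge uniformly. The double sum therefore equals $2\sum_{i,j}a_{i,j}\int g\,\Re F_j\,d\mu_i^*$.

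By \eqref{balance} the first two terms cancel. Thus $(\mu_i^*)$ is the unique ordered minimizer. The statement on the densities is in Lemma \ref{lem:max}.

\emph{(ii) implies (i).} Let $\vec\mu$ be an ordered minimizer with disjoint supports. Each $\mu_i$ minimizes a scalar weighted energy on the interval between the neighboring supports, and it stays away from the ends of that interval. Inside the interval the external field is analytic and strictly convex. As in \cite[Section 3.1]{DK}, it follows that $\mu_i$ lives on one interval $\Delta_i$ and has square root endpoints. Its Cauchy transform $F_i$ satisfies \eqref{balance}.

We use the Riemann surface of \cite[Section 4]{DK}, in which sheet $k(i)$ is glued to sheet $p+l(i)$ along $\Delta_i$. It has genus zero because $G$ is a tree. By \eqref{balance}, the right-hand sides of \eqref{sheets} define a meromorphic function $f/T$ on it. Put $X=z-tf$ and $Y=z+(1-t)f$.

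The poles of $Y$ are simple and lie at the points $\infty_k$. There $X=a_k$, $Y\sim z/t$, and $Y\,dX$ has residue $T\theta_k$. The poles of $X$ are simple and lie at the points $\infty_{p+l}$. There $Y=b_l$, $X\sim z/(1-t)$, and $X\,dY$ has residue $T\theta_{p+l}$.

Choose a global coordinate $v$ in which complex conjugation on the sheets becomes $v\mapsto\bar v$. We arrange that $\Im v<0$ on the upper halves of the first $p$ sheets and on the lower halves of the others.

For $k<p$, follow the real circle from $-\infty$ on sheet $k$. It reaches the leftmost cut $\Delta_i$ of that sheet, returns on sheet $p+l(i)$ to $\Delta_{i+1}$, and then runs on sheet $k+1$ to $+\infty$. So the poles of $Y$ are consecutive on the circle. We may therefore take them positive, and the poles of $X$ negative. By the behavior at the poles, the residues of $Y$ in the coordinate $v$ are positive and those of $X$ are negative.

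Hence $(X,Y)$ is a block, with $z_t=z$. Formula \eqref{mustar} for this block gives $\mu^*=\sum\mu_i$, which proves (i). \qed

\end{document}
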